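# VoteDrain: The Scaling Limit of Magnitude-Free Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign votes and the updates of scale-invariant local optimizers are *magnitude-free*: rescaling a worker's gradients does not change what it sends. Such messages need no calibration, but it has been unclear how many workers they can use as efficiently as full-precision gradients. We determine this number up to logarithms. For target accuracy $\epsilon$, noise level $\sigma$, and ratio $\kappa$ between the $L^2$ and $L^1$ norms of a gradient coordinate, it is
$$N_\star=\frac{\sigma^2}{\kappa^2\epsilon^2}.$$
We introduce VoteDrain, which uses one-bit votes and stores one real number and one flag per coordinate. On smooth nonconvex problems it matches the full-precision step complexity for up to $N_\star/\log^3(\sigma/\epsilon)$ workers. It needs neither symmetric noise nor bounded gradients, and it incurs no dimension factor. Beyond $N_\star$, every magnitude-free protocol loses a factor $(N/N_\star)^{2/3}$ on a class of one-dimensional convex problems, even with unlimited bits and memory. Under a variance bound alone, the worst-case speedup is therefore $O(N^{1/3})$. Finally, we add one term to the momentum recursion of AdaSignSGD and Signum. Without new state or traffic, it yields the full-precision rate under skewed and heavy-tailed noise over a smaller range of worker counts.

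## 1 Introduction

Averaging the gradients of $N$ workers divides the noise variance by $N$. Many communication-efficient optimizers try to keep this benefit without transmitting gradient magnitudes. Majority-vote Signum and Distributed Lion send signs of local momenta (Bernstein et al., 2019; Liu et al., 2024). Local-update methods with an Adam inner loop send parameter changes that ignore the gradient scale, apart from stabilizers and clipping (Douillard et al., 2023). This invariance lets one configuration serve coordinates of very different sizes.

AdaSignSGD (Anonymous, 2027) shows that the number of workers behind a sign is useful information. It maps this count to a step size and approaches AdamW in language-model pretraining with one optimizer state. Its interpretation of the count rests on an i.i.d. Gaussian model of the momenta, however, and its stationarity bounds assume that the update is aligned with the gradient. That paper also observes that signs cannot detect the rescaling of an individual worker. This observation applies to every magnitude-free message, however long. It raises the question we study: *when can workers that never share a unit of magnitude optimize as fast as workers that average their gradients?*

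**Our approach.** The workers do share one unit, although none of them knows its value: the mean $\nu=\mathbb E|g|$ of a fresh absolute gradient. We make a worker *pay* for each vote by subtracting fresh absolute gradients from its state. All votes then have the same expected price, so their count measures how much state was spent. VoteDrain spends an averaged gradient in this way at many scales. VoteFeedback makes one payment per step and uses the count to redistribute it.

**Algorithm 1** VoteDrain: one epoch at shared parameters $\theta$

> **Require:** integers $H\ge\kappa^2$ and $J\ge8$, and a step size $\eta$. Set $B=\lceil8\kappa^2J\rceil$ and $R=320J^2$.
> Each coordinate has one *owner*, and the other $N-1$ workers are its *voters*. All operations are coordinate-wise.
>
> Each voter sets $y$ to the mean of $H$ fresh gradients. The owner sets $A\leftarrow0$.
>
> **Repeat for** $R$ **passes:**
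> 1. Draw a shared gain $\gamma=\pm e^U$, with a fair sign and $U$ uniform on $[-J,J]$.
> 2. *Test.* Each voter sets $v\leftarrow\mathbb I[\gamma y>0]$. For each of $B$ fresh gradients $g$, a flag $v=1$ survives with probability $\exp\big(-12|\gamma g|/(B|y|)\big)$ and otherwise becomes $0$.
> 3. *Pay.* For each of $B$ further fresh gradients $g$, the voter sets $y\leftarrow y-\gamma v|g|/B$.
> 4. *Count.* The owner receives the number $c$ of surviving flags and sets $A\leftarrow A+\gamma c/(N-1)$.
>
> The owner announces $\operatorname{sgn}_+(A)$, and all workers set $\theta\leftarrow\theta-\eta\operatorname{sgn}_+(A)$.

Here $\operatorname{sgn}_+(x)$ is $+1$ for $x\ge0$ and $-1$ otherwise.

We prove three results. First, VoteDrain attains the full-precision complexity up to $N_\star/\log^3(\sigma/\epsilon)$ workers (Theorem 1). Second, no magnitude-free protocol can extend this range beyond order $N_\star$ (Theorem 2). Third, VoteFeedback, which updates the model at every step, gives AdaSignSGD's own lookup table a linear speedup without Gaussian or alignment assumptions (Theorem 3).

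## 2 Related Work

**Deterministic sign aggregation.** The original speedup for majority vote assumes unimodal symmetric noise (Bernstein et al., 2018; 2019). Without symmetry, a vote follows a median, whose distance from the mean also limits median-based aggregation (Yin et al., 2018). Balles & Hennig (2018) relate sign reliability to Adam's scaling under Gaussian noise. AdaSignSGD builds on this relation. We use its exact counts and its assignment of coordinates to owners.

**Randomized signs.** Jiang et al. (2025) randomize momentum signs against a known gradient bound. They obtain either an error floor $d/\sqrt N$ or a rate that does not improve with $N$. Jiang et al. (2026) obtain a speedup for heterogeneous data under mean-squared smoothness. Their sign messages carry a real-valued scale and incur a variance factor $d$. Birder (Peng et al., 2023) and StoSignSGD (Yu et al., 2026a) store a magnitude statistic for normalization. Birder's normalized update estimates the same ratio $\mathbb Eg/\mathbb E|g|$ as our tally.

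**Error feedback and consensus.** Subtracting what was sent is the principle of error feedback (Seide et al., 2014; Karimireddy et al., 2019). DeMo keeps the remainder in the momentum buffer (Peng et al., 2024). Replacing one's own compressed value by the average of all such values appears in quantized consensus (Frasca et al., 2009) and CSER (Xie et al., 2020). We borrow these ideas. In those methods the receiver knows the amount subtracted. In ours, that amount is random and is never communicated.

**Complexity bounds.** Our benchmark is sign descent on the exact average of the workers' gradients. Its rate in our geometry is tight for that method (Tao et al., 2026), and the Euclidean analogue is optimal among first-order methods (Arjevani et al., 2023). Yu et al. (2026b) analyze centralized sign methods under heavy tails. Lower bounds for compressed optimization restrict message length or compressor quality (Mayekar & Tyagi, 2020; Huang et al., 2022), whereas ours restricts only invariance. Zhang et al. (2018) study testing when every observation has its own unknown scale. In our setting, a worker's entire adaptively sampled history shares one.

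## 3 Motivation: Paid Votes Measure the Mean

Let $\bar s\in[-1,1]$ be the average of the workers' momentum signs in one coordinate. A lookup rule moves that coordinate by $-\eta\psi(\bar s)$. We call $\psi$ *admissible* if, for some $c_\psi\in(0,1]$,
$$|\psi(x)|\le1,\qquad x\psi(x)\ge c_\psi x^2 \qquad(|x|\le 1).\tag{1}$$
Majority vote with any tie rule and plain averaging have $c_\psi=1$. The AdaSignSGD table has $c_\psi=1/2$ (Appendix C.1). No such table removes the effect of skewed noise.

**Proposition 1 (Lookup rules have a worker-independent floor).** *Fix an admissible table, a number of workers $N$, a step size $\eta>0$, and a momentum coefficient $\beta=1-\alpha\in[0,1)$. There is a smooth convex $f:\mathbb R\to\mathbb R$ with additive noise of variance at most $\sigma^2$ on which the lookup rule, started at a minimizer, satisfies*
$$|f'(\theta_t)|\to c_\psi\sigma\sqrt\alpha/800\quad\text{almost surely}.$$
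*On this instance $\mathbb E|g|\ge c_\psi^2\sigma/20000$ everywhere.*

The average of the workers' momenta has noise of order $\sigma\sqrt{\alpha/N}$, so the vote loses the whole factor $\sqrt N$.

Paying for votes removes the bias. Let $g_t$ be i.i.d. and integrable, with mean $\mu$ and $\nu=\mathbb E|g_t|>0$. Consider
$$s_t=\operatorname{sgn}_+(y_t),\qquad y_{t+1}=y_t+g_t-|g_t|s_t,\qquad y_0=0,$$
which is an oscillating random walk (Kemperman, 1974). Since $g_t$ is independent of $s_t$, we have $\mathbb Ey_{t+1}-\mathbb Ey_t=\mu-\nu\,\mathbb Es_t$. Also $|y_{t+1}|\le\max\{|y_t|,2|g_t|\}$, so $\mathbb E|y_T|\le2\,\mathbb E\max_{t<T}|g_t|=o(T)$. Hence
$$\frac1T\sum_{t<T}\mathbb Es_t\longrightarrow\frac{\mathbb Eg}{\mathbb E|g|}.\tag{2}$$
One state and one deterministic bit thus recover a normalized mean for every integrable noise law. The next section determines how quickly $N$ workers can recover it.

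## 4 VoteDrain: Full-Precision Complexity from Counts

### 4.1 Setting

In one *step*, each of $N\ge2$ workers draws one stochastic gradient.

**Assumption 1 (Objective and oracle).** *The function $f:\mathbb R^d\to\mathbb R$ satisfies $f(\theta_0)-\inf f\le\Delta$ and $\|\nabla f(\theta)-\nabla f(\theta')\|_1\le L\|\theta-\theta'\|_\infty$. Given the past, the workers' gradients are independent and unbiased. Their law depends only on the query point.*

Write $\mu_i(\theta)$ and $\sigma_i(\theta)$ for the mean and standard deviation of $g_i$, and set $\nu_i(\theta)=\mathbb E|g_i|$. Note that $|\mu_i|\le\nu_i\le|\mu_i|+\sigma_i$.

**Assumption 2 (Noise level and norm ratio).** *For some $\sigma>0$ and $\kappa\ge1$, at every $\theta$ we have $\sum_i\sigma_i(\theta)\le\sigma$ and $\mathbb Eg_i^2\le\kappa^2\nu_i(\theta)^2$ for all $i$.*

The noise may be skewed, discrete, or zero, and it may vary arbitrarily with $\theta$. If it has kurtosis at most $k$, Hölder's inequality gives $\sigma_i^2\le k(\mathbb E|g_i-\mu_i|)^2\le4k\nu_i^2$, so $\kappa^2=1+4k$ suffices. A coordinate that is nonzero with probability $q>0$ requires $\kappa^2\ge1/q$.

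The goal is an output with $\mathbb E\|\nabla f(\hat\theta)\|_1\le\epsilon$. Put $K=\Delta L/\epsilon^2$ and assume $K\ge1$. With full-precision averaging, minibatch sign descent needs $O(T_{\rm dense})$ steps, where
$$T_{\rm dense}=K\Big(1+\frac{\sigma^2}{N\epsilon^2}\Big).$$

**Definition 1 (Magnitude-free protocol).** In a *protocol*, each worker chooses its query points and messages from its past gradients, the messages it has received, and shared or private random seeds. The output is a function of the messages and seeds. The protocol is *magnitude-free* if, for fixed seeds and received messages, a worker's queries and messages are unchanged when coordinate $i$ of all its gradients is multiplied by any $\lambda_i>0$.

The definition does not limit memory, message length, or interaction, and workers may query different points. It covers Signum, Distributed Lion, and AdaSignSGD. It also covers local Adam with parameter averaging, a zero stabilizer, and no clipping. VoteDrain is magnitude-free because its test uses only the ratios $|g|/|y|$.

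### 4.2 Matching full precision

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, let $J$ be the least integer $J\ge8$ with $40\sqrt J e^{-J}\le\min\{1/8,\epsilon/(32\sigma)\}$. Set*
$$H=\Big\lceil\max\Big\{\kappa^2,\frac{1296\,\sigma^2}{(N-1)\epsilon^2}\Big\}\Big\rceil,\qquad\eta=\frac{\epsilon}{2L}.$$
*Run $\lceil16K\rceil$ epochs of VoteDrain, and let $\hat\theta$ be the starting point of a uniformly chosen epoch. Then $\mathbb E\|\nabla f(\hat\theta)\|_1\le\epsilon$, and the number of steps is*
$$T=O\Big(K\Big[\frac{\sigma^2}{N\epsilon^2}+\kappa^2\log^3\Big(2+\frac\sigma\epsilon\Big)\Big]\Big).\tag{3}$$
*Over the whole run, each worker casts $O(K\log^2(2+\sigma/\epsilon))$ one-bit votes per coordinate. All implied constants are universal.*

For each coordinate, a voter stores $y$ and $v$, while the owner stores $A$. No individual $\sigma_i$ or $\nu_i$ needs to be known. The tally $A$ estimates the ratio in Equation 2, so it also provides a coordinate-wise adaptive scale without a Gaussian model.

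The proof, in Appendix A, charges the noise of each payment to the decrease it causes in $y^2$. The test suppresses payments that are large relative to $|y|$. As a result, the total payment variance over all scales is a small fraction of the initial value of $\mathbb Ey^2$. This is why the first term of Equation 3 has no logarithm.

### 4.3 The scaling limit

The second term of Equation 3 takes over near $N_\star=\sigma^2/(\kappa^2\epsilon^2)$. Every magnitude-free protocol starts to lose efficiency there.

**Theorem 2 (Lower bound).** *Let $K\ge8$, $1\le\kappa\le\sigma/(24\epsilon)$, and $N\ge N_\star$. Suppose a magnitude-free protocol with $T\ge1$ steps achieves $\mathbb E|f'(\hat\theta)|\le\epsilon$ on every one-dimensional convex instance of Assumptions 1 and 2. Then*
$$T\ge\frac1{50}\cdot\frac{\sigma^2}{N\epsilon^2}\Big(\frac N{N_\star}\Big)^{2/3}.\tag{4}$$

The proof, in Appendix B, uses magnitudes whose ratios say nothing about the size of a worker's largest sample. The mean is carried by the signs of rare large samples. A worker can report something informative only if it has seen two of them, and even then it cannot tell whether its two largest samples are of that kind.

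**Corollary 1 (Critical number of workers).** *Let $1\le\kappa\le\sigma/(24\epsilon)$.*

1. *If $N\le N_\star/\log^3(\sigma/\epsilon)$, VoteDrain needs $O(T_{\rm dense})$ steps, for every $d$ and $K$.*
2. *If $N_\star\le N\le\sigma^2/\epsilon^2$, every magnitude-free protocol needs $\Omega\big((N/N_\star)^{2/3}T_{\rm dense}\big)$ steps, already for $d=1$ and $K=8$.*
3. *If only the variance is bounded, $K\ge8$, and $N\ge576$, every magnitude-free protocol needs $\Omega\big(\sigma^2/(\epsilon^2N^{1/3})\big)$ steps.*

The first two parts restate Equations 3 and 4. The third takes $\kappa=\sigma/(24\epsilon)$ in Theorem 2.

Full-precision averaging keeps its linear speedup up to $(\sigma/\epsilon)^2$ workers. For magnitude-free communication, the standard deviation $\sigma$ is replaced by the mean absolute scale $\sigma/\kappa$.

## 5 VoteFeedback: Paying for Votes at Every Step

VoteDrain holds the parameters fixed during an epoch. The payment principle also fits into an ordinary momentum method.

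**Algorithm 2** VoteFeedback: step $t$ on worker $n$

> **Require:** an admissible table $\psi$, $\beta=1-\alpha$, a step size $\eta$, the gain $\gamma=c_\psi/16$, and a stabilizer $\delta\ge0$. Initialize $m_0^{(n)}=0$.
>
> 1. Send $s_t^{(n)}=\operatorname{sgn}_+(m_t^{(n)})$, and obtain $\bar s_t=\frac1N\sum_ks_t^{(k)}$ from the vote count.
> 2. Draw $g_t^{(n)}$ at $\theta_t$ and set
> $$m_{t+1}^{(n)}=\beta m_t^{(n)}+\alpha\Big[g_t^{(n)}-\gamma\big(|g_t^{(n)}|+\delta\big)\odot\big(s_t^{(n)}-\bar s_t\big)\Big].$$
> 3. Set $\theta_{t+1}=\theta_t-\eta\,\psi(\bar s_t)$.

Relative to AdaSignSGD, the vote is taken before the new gradient is absorbed, and the momentum has one extra term. The count is consumed within the step, so persistent state and traffic are unchanged.

The extra term pulls disagreeing workers toward each other. Its conditional mean sums to zero over the workers because $\sum_n(s_t^{(n)}-\bar s_t)=0$. The workers are therefore driven toward the sign of their *mean* momentum. This cancellation uses the exact count and fails if $\bar s_t$ is replaced by the majority sign.

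**Theorem 3 (Count feedback).** *Let Assumption 1 hold. Suppose that, for some $p\in(1,2]$ and constants $\sigma_i$, we have $\mathbb E|g_i-\mu_i(\theta)|^p\le\sigma_i^p$ at every $\theta$. Define*
$$\sigma=\sum_i\sigma_i,\qquad\rho=\sum_{i:\,\sigma_i>0}\frac{(\sigma_i+\delta)^p}{\big(\delta+\inf_\theta\nu_i(\theta)\big)^{p-1}}.$$
*If $1/T\le\alpha\le1/2$, Algorithm 2 satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|_1\le\frac2{c_\psi}\left[\frac{3\Delta}{\eta T}+\frac{5L\eta}\alpha+6\sigma\Big(\frac\alpha N\Big)^{1-\frac1p}+26\rho\Big(\frac\alpha\gamma\Big)^{p-1}\right].\tag{5}$$
*With suitable $\alpha$ and $\eta$, accuracy $\epsilon$ is reached in*
$$T=O\Big(K\Big[1+\frac1N\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}+\Big(\frac\rho\epsilon\Big)^{\frac1{p-1}}\Big]\Big)\tag{6}$$
*steps. The implied constant depends only on $p$ and $c_\psi$.*

The first three terms of Equation 5 are those of Signum with full-precision averaging. Compression contributes only the last term. Two cases are of particular interest.

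**Magnitude-free feedback.** Take $\delta=0$ and suppose $\nu_i(\theta)\ge\sigma_i/\kappa$ everywhere. Then $\rho\le\kappa^{p-1}\sigma$, and the last term of Equation 6 is dominated whenever $N\le\sigma/(\kappa\epsilon)$. For $p=2$ this range is $N\le\sqrt{N_\star}$. On the instance of Proposition 1, the floor of order $\sigma\sqrt\alpha$ falls to $O(\sigma\sqrt{\alpha/N}+\sigma\alpha)$ as $\eta\to0$.

**Feedback with a stabilizer.** Any $\delta>0$ makes $\rho$ finite under the moment bound alone. The full-precision rate then holds for all $N\le(\sigma^p/\rho)^{1/(p-1)}/\epsilon$. This is consistent with Theorem 2 because $\delta$ is a public unit of magnitude.

## 6 Conclusion

Paying for votes in fresh absolute gradients lets vote counts replace full-precision gradient averages for up to $\sigma^2/(\kappa^2\epsilon^2)$ workers, apart from logarithms. Longer messages and more memory cannot raise this threshold for magnitude-free protocols. The same principle gives momentum-sign methods a linear speedup under skewed and heavy-tailed noise with a single state.

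The threshold is sharp as a guarantee that holds for all $K$. Our separation is proved at bounded $K$, and a protocol with more memory might amortize its calibration over a long run. Equations 3 and 4 also leave a gap for $N\gg N_\star$. The lower bound uses noise with a very wide dynamic range. The upper bounds assume that all workers sample the same distribution, and their constants are not optimized. We report no experiments.

## A Recovering the Mean by Draining

Sections A.1 and A.2 fix one epoch and one coordinate $i$, and condition on the starting point of the epoch. Write $\mu=\mu_i$ and $\nu=\nu_i$. If $\nu=0$, then $\mu=0$ and Lemma 3 is trivial, so assume $\nu>0$.

### A.1 One pass

**Lemma 1 (Survival probability).** *Suppose $\gamma y>0$ and put $z=|\gamma|\nu/|y|$. The probability $\pi(z)$ that the flag survives satisfies*
$$e^{-12z}\le\pi(z)\le e^{-6z}+e^{-4J}.$$

*Proof.* Let $X=|g|/\nu$, so that $\mathbb EX=1$ and $\mathbb EX^2\le\kappa^2$. Then $\pi(z)=(\mathbb Ee^{-12zX/B})^B$, and Jensen's inequality gives the lower bound. For $0\le u\le\kappa^{-2}$,
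$$\mathbb Ee^{-uX}\le1-u+u^2\kappa^2/2\le e^{-u/2}.$$
The left side decreases in $u$. Taking $u=\min\{12z/B,\kappa^{-2}\}$ gives $\pi(z)\le\exp(-\min\{6z,B/(2\kappa^2)\})$. Finally, $B/(2\kappa^2)\ge4J$. □

Set $Y=12e^J\nu$.

**Lemma 2 (Payments are charged to the state).** *If one pass takes a voter's state from $y$ to $y'$, then*
$$\mathbb E\big[y'^2+\gamma^2\nu^2v\,\big|\,y\big]\le y^2-\frac{y^2}{160J}\,\mathbb I[|y|\le Y]+4e^{-2J}\nu^2.\tag{7}$$

*Proof.* The case $y=0$ is immediate. Otherwise $y'=y-\gamma vW$, where $W$ is the mean of $B$ absolute gradients and is independent of $(y,\gamma,v)$. We have
$$\mathbb EW=\nu,\qquad\operatorname{Var}W\le\frac{\kappa^2\nu^2}B\le\frac{\nu^2}{8J},\qquad\mathbb EW^2\le2\nu^2.\tag{8}$$
If $\gamma y<0$, then $v=0$ and nothing changes. If $\gamma y>0$, then
$$\mathbb E[y'^2+\gamma^2\nu^2v\mid y,\gamma]-y^2\le\pi(z)\big(3\gamma^2\nu^2-2|\gamma|\nu|y|\big)=y^2\pi(z)\,z(3z-2).$$
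Averaging over $\gamma$ bounds the increment by
$$\frac{y^2}{4J}\int_I\pi(z)(3z-2)\,dz,\qquad I=\Big[\frac{e^{-J}\nu}{|y|},\frac{e^J\nu}{|y|}\Big].$$

The integrand is positive only for $z>2/3$, where we apply the upper bound of Lemma 1. Since $|\gamma|\le e^J$, the term $e^{-4J}$ contributes at most $3e^{-2J}\nu^2$ to the increment. The term $e^{-6z}$ contributes at most
$$\int_{2/3}^\infty(3z-2)e^{-6z}dz=e^{-4}/12<0.0016$$
to the integral. There are three cases.

* If $24e^{-J}\nu\le|y|\le Y$, then $I\supseteq[1/24,1/12]$. On this interval $\pi\ge e^{-1}$ and $3z-2\le-7/4$, so it contributes less than $-0.0268$. The increment is at most $-y^2/(160J)+3e^{-2J}\nu^2$.
* If $|y|>Y$, then $I\subset(0,1/12)$ and the increment is nonpositive.
* If $|y|<24e^{-J}\nu$, then $J\ge8$ gives $\big(\frac{0.0016}{4J}+\frac1{160J}\big)y^2\le e^{-2J}\nu^2$.

Equation 7 follows in each case. □

### A.2 One epoch

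**Lemma 3 (Accuracy of the tally).** *At the end of the epoch,*
$$\mathbb E|\nu A-\mu|\le\frac{|\mu|}8+\frac{9\sigma_i}{8\sqrt{(N-1)H}}+40\sqrt Je^{-J}\nu.$$

*Proof.* Let $y_0,\dots,y_R$ be one voter's successive states. Since $H\ge\kappa^2$, we have $\mathbb Ey_0^2=\mu^2+\sigma_i^2/H\le2\nu^2$. Summing Equation 7 and using $J\ge8$ gives
$$\mathbb Ey_R^2+\sum_{j=1}^R\mathbb E[\gamma_j^2\nu^2v_j]\le\mathbb Ey_0^2+1280J^2e^{-2J}\nu^2\le3\nu^2.\tag{9}$$

*The remainder.* Let $\tau$ be the first index $j$ with $|y_j|>Y$. Summing Equation 7 up to $\min\{\tau,R\}$ likewise gives $\mathbb Ey_{\min\{\tau,R\}}^2\le3\nu^2$. Hence $\Pr(\tau\le R)\le3\nu^2/Y^2$, and Cauchy–Schwarz yields
$$\mathbb E\big[|y_R|;\tau\le R\big]\le3\nu^2/Y=e^{-J}\nu/4.$$
For $w_j=\mathbb E[y_j^2;\tau>j]$, Equation 7 gives
$$w_{j+1}\le\Big(1-\frac1{160J}\Big)w_j+4e^{-2J}\nu^2.$$
Because $R=320J^2$, it follows that $w_R\le(2+640J)e^{-2J}\nu^2$. Combining the two events,
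$$\mathbb E|y_R|\le26\sqrt Je^{-J}\nu.\tag{10}$$

*The payment noise.* Let $M=\sum_j\gamma_jv_j(W_j-\nu)$. Its summands are martingale differences, so Equations 8 and 9 give
$$\sqrt{\mathbb EM^2}\le\frac18\Big(|\mu|+\frac{\sigma_i}{\sqrt H}\Big)+13\sqrt Je^{-J}\nu.\tag{11}$$
Given the shared gains, different voters are independent and each $M$ has mean zero. The average $\bar M$ over the voters therefore has second moment $\mathbb EM^2/(N-1)$.

*The tally.* Each voter satisfies $\nu\sum_j\gamma_jv_j=y_0-y_R-M$. Averaging over the voters,
$$\nu A-\mu=(\bar y_0-\mu)-\bar y_R-\bar M.$$
The first term has standard deviation $\sigma_i/\sqrt{(N-1)H}$. Equations 10 and 11 bound the other two. □

### A.3 Proof of Theorem 1

Sum Lemma 3 over the coordinates. Using $\nu_i\le|\mu_i|+\sigma_i$ and the choices of $H$ and $J$, we obtain
$$\sum_i\mathbb E|\nu_iA_i-\mu_i|\le\frac14\|\nabla f(\theta)\|_1+\frac\epsilon{16}.$$
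If $\mu_i\operatorname{sgn}_+(A_i)<0$, then $|\mu_i|\le|\nu_iA_i-\mu_i|$. Thus $\mu_i\operatorname{sgn}_+(A_i)\ge|\mu_i|-2|\nu_iA_i-\mu_i|$ in all cases, and
$$\mathbb E\langle\nabla f(\theta),\operatorname{sgn}_+(A)\rangle\ge\frac12\|\nabla f(\theta)\|_1-\frac\epsilon8.$$
By smoothness and $L\eta/2=\epsilon/4$, the next point $\theta'$ satisfies
$$\mathbb Ef(\theta')\le f(\theta)-\eta\Big(\frac12\|\nabla f(\theta)\|_1-\frac{3\epsilon}8\Big).$$
Telescoping over $\lceil16K\rceil$ epochs gives
$$\frac12\mathbb E\|\nabla f(\hat\theta)\|_1\le\frac{3\epsilon}8+\frac{\Delta}{16K\eta}=\frac\epsilon2.$$
An epoch uses $H+2BR=O(\sigma^2/(N\epsilon^2)+\kappa^2J^3)$ steps and at most $R$ one-bit messages per worker and coordinate. Finally, $J=O(\log(2+\sigma/\epsilon))$. □

## B Limits of Magnitude-Free Protocols

We prove Theorem 2. Put $q=\kappa^{-2}$ and $\lambda=Tq$. Equation 4 is equivalent to
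$$\lambda\ge\frac1{50}(N_\star/N)^{1/3}.$$
Since $N\ge N_\star$, we may assume $q\le\lambda\le1/20$.

### B.1 Two instances

Take $\theta_0=0$ and define convex functions by
$$f_\pm'(\theta)=\operatorname{clip}(L\theta\mp4\epsilon,\,-4\epsilon,\,4\epsilon).$$
Both are $L$-smooth and have initial gap $8\epsilon^2/L\le\Delta$. Moreover, $|f_+'|=4\epsilon$ on $\theta\le0$ and $|f_-'|=4\epsilon$ on $\theta\ge0$. By Markov's inequality, a successful protocol satisfies
$$P_+(\hat\theta\le0)\le\tfrac14,\qquad P_-(\hat\theta\le0)\ge\tfrac34.\tag{12}$$

At every query, the oracle draws a standard exponential variable $u$ and uses the magnitude $|g|=\sigma\kappa e^{-u/q}$. Then
$$\mathbb Eg^2=\frac{\sigma^2}{2+q},\qquad\frac{\mathbb Eg^2}{(\mathbb E|g|)^2}=\kappa^2\frac{(1+q)^2}{2+q}\le\kappa^2,$$
so Assumption 2 holds. To choose the sign, define
$$h(u)=e^{-\lambda}\,\mathbb I[u\le q]-\mathbb I[q<u\le2q].$$
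Direct integration gives
$$\int_0^\infty h(u)\,Te^{-Tu}du=e^{-\lambda}(1-e^{-\lambda})-(e^{-\lambda}-e^{-2\lambda})=0\tag{13}$$
and
$$\Gamma:=\mathbb E\big[|g|h(u)\big]=\frac\sigma\kappa\cdot\frac{(1-e^{-1-q})(e^{-\lambda}-e^{-1-q})}{1+q}\ge\frac\sigma{3\kappa}.$$
For $f\in\{f_+,f_-\}$, set $a(\theta)=f'(\theta)/\Gamma$. Then $|a(\theta)|\le a_0:=12\epsilon\kappa/\sigma\le1/2$. The oracle returns $g=S|g|$, where
$$\Pr(S=\pm1\mid u)=\frac{1\pm a(\theta)h(u)}2.$$
Its mean is $a(\theta)\Gamma=f'(\theta)$, as required.

### B.2 What the protocol can observe

Let $u_{n,t}$ and $S_{n,t}$ be the variables of worker $n$ at step $t$. The law of $u_{n,t}$ does not depend on the query, so all of these variables may be drawn in advance. Write
$$u_n^*=\min_tu_{n,t},\qquad D_{n,t}=u_{n,t}-u_n^*.$$
By memorylessness, $u_n^*$ has density $Te^{-Tu}$ and is independent of the gap vector $D_n$. One entry of $D_n$ is zero, and the other $T-1$ entries are independent standard exponentials.

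Multiply all gradients of worker $n$ by $e^{u_n^*/q}$. By Definition 1 and induction over the execution, no query or message changes. The rescaled gradients are $\sigma\kappa e^{-D_{n,t}/q}S_{n,t}$. Consequently, the output is a function of the seeds, gaps, and signs. The coefficient $a_{n,t}$ at worker $n$'s query in step $t$ is a function of the seeds, the gaps, and the signs from earlier steps. In particular, this function does not involve any $u_n^*$.

From now on, $P_\pm$ denote the laws of the seeds, gaps, and signs. Let $P_0$ be the law with the same seeds and gaps but independent fair signs. Multiply the conditional sign probabilities and integrate out the independent minima. For either instance, this gives
$$\frac{dP_\pm}{dP_0}=\prod_{n=1}^N\ell_n,\qquad\ell_n=\int_0^\infty\prod_{t=1}^T\big(1+a_{n,t}S_{n,t}h(u+D_{n,t})\big)\,Te^{-Tu}du.\tag{14}$$

### B.3 Information per worker

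**Lemma 4 (Cubic information bound).** $-\mathbb E_0\log\ell_n\le108\,a_0^2\lambda^3$.

*Proof.* For fixed $u$, the partial products over $t$ in Equation 14 form a mean-one martingale under $P_0$. Hence $\mathbb E_0\ell_n=1$. The product is nonnegative and equals one for $u>2q$, so $\ell_n\ge e^{-2\lambda}\ge1/2$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$-\mathbb E_0\log\ell_n\le\mathbb E_0(\ell_n-1)^2.$$

Let $k$ be the number of nonzero gaps $D_{n,t}$ that are at most $2q$. It is binomial with mean at most $2\lambda$.

If $k=0$, only the factor with zero gap can differ from one. Equation 13 then gives $\ell_n=1$.

If $k\ge1$, at most $k+1$ factors differ from one, and only when $u\le2q$. That range has probability at most $2\lambda$. Therefore
$$|\ell_n-1|\le2\lambda\big((1+a_0)^{k+1}-1\big)\le2\lambda a_0(k+1)(3/2)^k\le2\lambda a_03^k.$$
Finally, for $\lambda\le1/20$,
$$\mathbb E[9^k;k\ge1]=\mathbb E9^k-\Pr(k=0)\le e^{16\lambda}-(1-2\lambda)\le27\lambda.$$
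Thus $\mathbb E_0(\ell_n-1)^2\le108a_0^2\lambda^3$. □

Since $a_0^2=144/N_\star$, Equation 14 and Lemma 4 give
$$\mathrm{KL}(P_0\|P_\pm)\le15552\,\lambda^3N/N_\star.$$
Equation 12 implies $\mathrm{TV}(P_+,P_-)\ge1/2$, so one of these laws is at total variation distance at least $1/4$ from $P_0$. By Pinsker's inequality, the corresponding divergence is at least $1/8$. Hence
$$\lambda^3\ge\frac{N_\star}{124416\,N}\ge\frac{N_\star}{50^3N},$$
which proves Theorem 2. □

## C Momentum Votes With and Without Feedback

### C.1 Admissible tables

Every admissible table satisfies
$$\tau\psi(x)\ge c_\psi-2(1-\tau x)\qquad(\tau=\pm1,\ |x|\le1).\tag{15}$$
Indeed, if $\tau x>0$, Equation 1 gives $\tau\psi(x)\ge c_\psi\tau x\ge c_\psi-(1-\tau x)$. Otherwise the right side of Equation 15 is at most $-1$.

The AdaSignSGD table is $\psi(x)=\operatorname{sgn}_+(x)S/\sqrt{1+S^2+\varepsilon_0}$, where $\varepsilon_0$ is its numerical stabilizer. Here $S$ is the standard-normal quantile of $(1+|x|)/2$ after clamping to an interval whose upper end exceeds $3/4$. The clamped value is at least $1/2+|x|/4$, so $S\ge\sqrt{2\pi}|x|/4\ge0.6|x|$. Thus $|\psi(x)|\ge|x|/2$ whenever $\varepsilon_0\le0.08$.

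### C.2 Proof of Theorem 3

Assume $\rho<\infty$. Fix a coordinate $i$, and abbreviate $\mu_t=\mu_i(\theta_t)$, $\nu_t=\nu_i(\theta_t)$, and $h_t=\gamma(\nu_t+\delta)$. The recursion is
$$m_{t+1}^{(n)}=\beta m_t^{(n)}+\alpha\big[\mu_t-h_t(s_t^{(n)}-\bar s_t)+\omega_t^{(n)}\big],\tag{16}$$
where
$$\omega_t^{(n)}=g_t^{(n)}-\mu_t-\gamma\big(|g_t^{(n)}|-\nu_t\big)\big(s_t^{(n)}-\bar s_t\big).$$
Given the past, the variables $\omega_t^{(n)}$ are independent and centered. We have $\big||g|-\nu_t\big|\le|g-\mu_t|+\sigma_i$ and $\gamma\le1/16$. Their conditional $L^p$ norms are therefore at most $\frac54\sigma_i$.

Let $\bar m_t$ be the average momentum. The first lemma follows the usual momentum decomposition (Cutkosky & Mehta, 2020).

**Lemma 5 (The mean tracks the gradient).**
$$\frac1T\sum_{t<T}\mathbb E\|\bar m_t-\nabla f(\theta_t)\|_1\le\frac\Delta{\eta T}+\frac{2L\eta}\alpha+3\sigma\Big(\frac\alpha N\Big)^{1-1/p}.$$

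*Proof.* The terms containing $h_t$ cancel when Equation 16 is averaged over the workers. Hence $e_t=\bar m_t-\nabla f(\theta_t)$ satisfies
$$e_t=-\beta^t\nabla f(\theta_0)+\sum_{k<t}\beta^{t-1-k}\big(\nabla f(\theta_k)-\nabla f(\theta_{k+1})\big)+\frac\alpha N\sum_{k<t}\sum_n\beta^{t-1-k}\omega_k^{(n)}.$$
Smoothness gives $\|\nabla f(\theta_0)\|_1\le\sqrt{2L\Delta}$. Since $\alpha T\ge1$, the time-averaged norm of the first term is at most
$$\sqrt{\frac{2L\Delta}{\alpha T}}\le\frac\Delta{\eta T}+\frac{L\eta}\alpha.$$
The second term has norm at most $L\eta/\alpha$.

For the third term, we use the inequality $\mathbb E|\sum X_j|^p\le2\sum\mathbb E|X_j|^p$, valid for martingale differences and $1\le p\le2$ (von Bahr & Esseen, 1965). It bounds the $p$th moment in coordinate $i$ by $2(\alpha/N)^{p-1}(\frac54\sigma_i)^p$. Take $p$th roots and sum over $i$. □

Let $\rho_i$ be the $i$th term of $\rho$, with $\rho_i=0$ if $\sigma_i=0$.

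**Lemma 6 (The vote tracks the mean).** *In coordinate $i$,*
$$\frac1T\sum_{t<T}\mathbb E\big[|\bar m_t|-\bar m_t\bar s_t\big]\le\frac{4\gamma}T\sum_{t<T}\mathbb E|\mu_t|+13\Big(\frac\alpha\gamma\Big)^{p-1}\rho_i.$$

*Proof.* If $\sigma_i=0$, all workers have the same momentum and the left side is zero. Otherwise put $w=\gamma(\delta+\inf_\theta\nu_i(\theta))$, so that $0<w\le h_t$. Define
$$\phi(z)=\int_0^z\operatorname{clip}(u/w,-1,1)\,du,\qquad Q(x)=\int_0^x\min\{u/w,2\}\,du.$$
The function $\phi$ is convex and nonnegative, and
$$\phi(z+e)\le\phi(z)+\phi'(z)e+Q(|e|).\tag{17}$$
The function $Q$ is increasing and $2$-Lipschitz, with $Q(x)\le2x^pw^{1-p}$.

Fix two workers $n,k$. Set $Z_t=m_t^{(n)}-m_t^{(k)}$ and $I_t=\mathbb I[s_t^{(n)}\ne s_t^{(k)}]$. Equation 16 gives
$$Z_{t+1}=\beta Z_t-2\alpha h_tI_t\operatorname{sign}(Z_t)+\alpha\big(\omega_t^{(n)}-\omega_t^{(k)}\big).$$
By convexity, $\phi(\beta Z_t)\le\phi(Z_t)-\alpha|Z_t||\phi'(\beta Z_t)|$. Apply Equation 17 first to the drift term and then to the centered noise. Writing $\mathbb E_t$ for expectation given the past, we obtain
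$$\mathbb E_t\phi(Z_{t+1})\le\phi(Z_t)-\alpha|\phi'(\beta Z_t)|\big(|Z_t|+2h_tI_t\big)+Q(2\alpha h_t)+\mathbb E_tQ\big(\alpha|\omega_t^{(n)}-\omega_t^{(k)}|\big).$$

Since $\beta\ge1/2$, we have $|\phi'(\beta Z_t)|\ge\min\{1,|Z_t|/(2w)\}$. The subtracted term is therefore at least $\alpha|Z_t|I_t$. Since $h_t\le\gamma|\mu_t|+\gamma(\sigma_i+\delta)$, the two $Q$ terms total at most
$$4\alpha\gamma|\mu_t|+2\alpha^pw^{1-p}\Big[\big(2\gamma(\sigma_i+\delta)\big)^p+\big(\tfrac52\sigma_i\big)^p\Big]\le4\alpha\gamma|\mu_t|+13\alpha\Big(\frac\alpha\gamma\Big)^{p-1}\rho_i.$$
Telescope from $Z_0=0$ and divide by $\alpha T$. This bounds the time average of $\mathbb E[|Z_t|I_t]$ by the right side of the lemma.

Finally, the average of $|Z_t|I_t$ over all $N^2$ ordered pairs is
$$\frac1{2N^2}\sum_{n,k}\big(m_t^{(n)}-m_t^{(k)}\big)\big(s_t^{(n)}-s_t^{(k)}\big)=\frac1N\sum_n|m_t^{(n)}|-\bar m_t\bar s_t\ge|\bar m_t|-\bar m_t\bar s_t.\qquad\square$$

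We now combine the lemmas. Apply Equation 15 with $\tau=\operatorname{sgn}_+(\bar m_t)$ and multiply by $|\bar m_t|$. Since $|\psi|\le1$ and $c_\psi\le1$, each coordinate satisfies
$$\mu_t\psi(\bar s_t)\ge c_\psi|\mu_t|-2|\bar m_t-\mu_t|-2\big(|\bar m_t|-\bar m_t\bar s_t\big).$$
Smoothness and telescoping give
$$\frac1T\sum_{t<T}\mathbb E\langle\nabla f(\theta_t),\psi(\bar s_t)\rangle\le\frac\Delta{\eta T}+\frac{L\eta}2.$$
Insert Lemmas 5 and 6, and use $c_\psi-8\gamma=c_\psi/2$. This proves Equation 5.

For Equation 6, choose a sufficiently large constant $C=C(p,c_\psi)$ and set
$$\alpha=\frac1C\min\Big\{1,\ N\Big(\frac\epsilon\sigma\Big)^{\frac p{p-1}},\ \Big(\frac\epsilon\rho\Big)^{\frac1{p-1}}\Big\},\qquad\eta=\frac{\alpha\epsilon}{CL},\qquad T=\Big\lceil\frac{C^2K}\alpha\Big\rceil.$$
Each of the four terms on the right of Equation 5 is then at most $\epsilon/4$. □

### C.3 Proof of Proposition 1

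Put $\vartheta=(c_\psi/100)^2$, $q=\vartheta\alpha$, and $a=\sigma\sqrt q/8=c_\psi\sigma\sqrt\alpha/800$. Let $f'(\theta)=\operatorname{clip}(L\theta,0,a)$ and $\theta_0=0$. Use the additive noise
$$\xi=\frac\sigma2\Big(\frac{X-q}{\sqrt q}+\vartheta\zeta\Big),$$
where $X$ is Bernoulli$(q)$ and $\zeta$ is an independent fair sign. The variance is at most $\sigma^2/2$. Conditioning on $X$ shows that $\mathbb E|g|\ge\sigma\vartheta/2$.

Extend each worker's noise sequence to negative times, and let $\tilde m_t$ be the stationary exponential average of $a+\xi$. Since $f'\le a$, the worker's actual momentum, started at zero, satisfies $m_t\le\tilde m_t-\beta^t\tilde m_0$. For all large $t$, a positive vote therefore requires $\tilde m_t\ge-a$. In distribution,
$$\tilde m_t+a=\frac{\sigma\sqrt q}2\Big[-\frac12+\frac1\vartheta\sum_{k\ge0}\beta^kX_k+\frac{\vartheta\alpha}{\sqrt q}\sum_{k\ge0}\beta^k\zeta_k\Big].$$
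This is nonnegative only if one of the two random terms is at least $1/4$.

For the first term, $\mathbb E\big(\sum_k\beta^kX_k\big)^{1/2}\le q\sum_k\beta^{k/2}\le2\vartheta$, so Markov's inequality bounds the probability by $4\sqrt\vartheta$. The second term has variance at most $\vartheta$, so Chebyshev's inequality bounds the probability by $16\vartheta$. These bounds sum to less than $c_\psi/8$.

By the ergodic theorem, the long-run fraction of positive votes is almost surely at most $c_\psi/8$. Equation 15 with $\tau=-1$ shows that $-\psi(\bar s_t)$ is at least $c_\psi$ minus four times the fraction of positive votes at step $t$. Hence $\liminf_t\theta_t/t\ge\eta c_\psi/2$, and $f'(\theta_t)=a$ for all large $t$. □
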